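# Polar Alignment of Zeroth-Order Estimates: An Explicit Formula for Every Shape, Spectrum and Query Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonalized zeroth-order (ZO) methods estimate an $m\times r$ gradient, $m\ge r$, from $q$ Gaussian directional derivatives and move along the polar factor of the estimate. Their one-step guarantee is set by the expected inner product between this factor and the gradient. The recent AGOZO analysis bounds this alignment for $m\ge16r$, up to constants and with a gap at intermediate budgets. We compute it. The alignment equals an explicit one-dimensional integral up to relative error $O(m^{-1/2})$, uniformly over all shapes, gradients and budgets. For $m\ge2r$ the error is $O(1/m)$, which is optimal. Away from square shapes the formula also holds for each singular mode, however weak. It follows that AGOZO's spectrum-sensitive lower bound is the true order of the alignment in every regime, including square matrices. The main tool is a maximum principle that traps the mean polar factor of a shifted Gaussian matrix between two values of the integral, with no error term.

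## 1 Introduction

ZO fine-tuning trains a model from loss values alone (Malladi et al., 2023). ZO-Muon (Lang et al., 2026) and AGOZO (Anonymous, 2026) combine it with the orthogonalization step of Muon (Jordan et al., 2024). They form a $q$-query estimate $\widehat S$ of a projected gradient $S\in\mathbb R^{m\times r}$ and step along its polar factor $\operatorname{msign}(\widehat S)$. The decrease that can be certified for such a step is proportional to the square of the *alignment*

$$\mathcal A_q(S):=\mathbb E\langle S,\operatorname{msign}(\widehat S)\rangle .$$

Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $S/\|S\|_F$. The main theorem of Anonymous (2026, Theorem 4.1) states that, for $m\ge16r$,

$$c\|S\|_F\sum_j\sigma_j\min\Big\{\sigma_j\sqrt{\tfrac q{m+r}},1\Big\}\le\mathcal A_q(S)\le\min\Big\{C\|S\|_F\sqrt{\tfrac q{m+r}},\ \|S\|_*\Big\}.\tag{1}$$

That paper points out several limits of (1). The shape condition excludes all of its full attention and MLP matrices. The two sides need not match when only some modes have saturated. The bound says nothing about individual modes. Finally, its explicit few-query constants are between $0.045$ and $0.062$, and they are squared in the descent guarantee.

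Our first result replaces (1) by an asymptotic identity. Put $a_j=\sigma_j\,\mathbb E\sqrt{\chi_q^2}$ and $h(w)=\sum_k(a_k^2+w)^{-1}$. For all $m\ge r$, $S\neq0$ and $q\ge1$,

$$\mathcal A_q(S)=\big(1+O(m^{-1/2})\big)\,\|S\|_F\sum_j\frac{2\sigma_ja_j}\pi\int_0^\infty\frac{\sqrt{(1-h(w))_+\,\big(w(1-h(w))-(m-r)\big)_+}}{(a_j^2+w)^2}\,dw .$$

The implied constant is universal. The error is relative, so the formula remains informative at $q=1$, where the alignment is only of order $\|S\|_F/\sqrt m$.

Our second result underlies the first. For a fixed matrix plus standard Gaussian noise, with $m-r\ge48$, each singular value of the mean polar factor lies between the integrals obtained by replacing $m-r$ with $m-r+48$ and $m-r-48$. The integral comes from the classical information-plus-noise equation of random matrix theory. What is new is this exact comparison, which needs no regularization and no bound on the signal.

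**Contributions.** (i) We give a formula for the alignment with a uniform relative error, and a mode-by-mode version for rectangular matrices (Theorem 4.1). (ii) We remove the shape condition from (1), close its gap, and find the best asymptotic lower constant for the smooth saturation law (Corollary 4.2). (iii) We prove the finite-dimensional comparison (Theorem 4.3). (iv) We extend the comparison of polar and raw updates to square matrices and growing budgets (Corollary 4.4). Limitations are in Appendix A, earlier work in Appendix B, and proofs in Appendices C–F.

## 2 The Orthogonalized Estimator

Transposing if necessary, assume $m\ge r$ and put $d:=m-r$. Throughout, $\operatorname{diag}(a)$ is an $m\times r$ matrix and $Z\in\mathbb R^{m\times r}$ has independent $N(0,1)$ entries. For a compact SVD $X=U\Sigma V^\top$, let $\operatorname{msign}(X)=UV^\top$. Given $S\ne0$ and independent copies $Z_1,\dots,Z_q$ of $Z$, the estimator is

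$$\widehat S=\frac1q\sum_{i=1}^q\langle S,Z_i\rangle Z_i .$$

Write $\bar S=S/\|S\|_F=\sum_j\sigma_ju_jv_j^\top$. Splitting each probe into its component along $\bar S$ and an independent remainder gives (Anonymous, 2026, Lemma I.1 and equation (38))

$$\widehat S\overset{\rm law}=\frac{\|S\|_F\,\chi}q\,(\chi\bar S+\Xi),\qquad\Xi:=Z-\langle Z,\bar S\rangle\bar S,\tag{2}$$

where $\chi\geq 0$ is independent of $Z$ and $\chi^2\sim\chi_q^2$. Its mean $\mu_q:=\mathbb E\chi$ satisfies

$$\sqrt{2q/\pi}\le\mu_q\le\sqrt q,\qquad\mathbb P(|\chi-\mu_q|>u)\le2e^{-u^2/2}.\tag{3}$$

Changing the signs of singular vectors shows that the mean update is diagonal in the singular bases of $S$:

$$\mathbb E\operatorname{msign}(\widehat S)=\sum_jP_j\,u_jv_j^\top,\qquad\mathcal A_q(S)=\|S\|_F\sum_j\sigma_jP_j .$$

We call $P_j$ the *response* of mode $j$.

## 3 Deterministic Foundations

This section defines the predicted response and records its size (Section 3.1) and its sensitivity to the parameters (Section 3.2). Appendix C proves both propositions.

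### 3.1 The response profile

For $a\in[0,\infty)^r$, $\delta\ge0$ and $w>0$, set

$$h(w)=\sum_{k=1}^r\frac1{a_k^2+w},\qquad T_\delta(w)=\sqrt{(1-h(w))_+\,\big(w(1-h(w))-\delta\big)_+},$$

$$\Lambda_j^\delta(a)=\frac2\pi\int_0^\infty\frac{a_j\,T_\delta(w)}{(a_j^2+w)^2}\,dw .\tag{4}$$

For a unit vector $\sigma\in[0,\infty)^r$ and $s>0$, define

$$J_\delta(s)=\sum_j\sigma_j\Lambda_j^\delta(s\sigma),\qquad K(s)=\sum_j\frac{s\sigma_j^2}{\sqrt{s^2\sigma_j^2+m}} .$$

We write $\Lambda_j$ and $J$ when $\delta=d$. The function $K$ is a smooth version of the sum in (1). It is increasing, $K(s)/s$ is decreasing, and $K(s)\ge s/\sqrt{s^2+m}$.

**Proposition 3.1** (Size of the profile). *If $a_j>0$, then*

$$\max\Big\{\frac{a_j}{\sqrt{a_j^2+m+r}},\ \frac8{3\pi}\frac{a_j}{\sqrt{a_j^2+m}}\Big\}\le\Lambda_j(a)\le\frac{a_j}{\sqrt{a_j^2+m-r}} .\tag{5}$$

*Moreover, $\frac8{3\pi}K(s)\le J(s)\le2K(s)$.*

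When $r\ll m$, the modes therefore decouple and $\Lambda_j\approx a_j/\sqrt{a_j^2+m}$. Near square shapes they interact through $h$: strengthening one mode raises the profile of the others.

### 3.2 Stability of the profile

**Proposition 3.2** (Sensitivity to shape and scale). *For $\delta,\ell\ge0$ and $a_j>0$,*

$$0\le\Lambda_j^\delta(a)-\Lambda_j^{\delta+\ell}(a)\le\frac{\ell\,a_j}{2(a_j^2+\delta)^{3/2}},\qquad J(s)-J_{d+\ell}(s)\le\frac{2\ell}mK(s).\tag{6}$$

*The function $J$ is locally absolutely continuous, and $0\le J'(s)\le8K(s)/s$ almost everywhere.*

The second bound in (6) holds even for $d=0$. A few extra rows can then change one mode substantially, but they change the total only by a fraction $O(1/m)$.

## 4 Main Theoretical Results

Section 4.1 states the alignment formula, Section 4.2 the comparison theorem behind it, and Section 4.3 its consequences for descent.

**Setting.** The query model is that of (1): one block, exact directional derivatives and the exact polar factor. The letters $c,C,C'$ denote positive universal constants that may change between occurrences.

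### 4.1 Matrix-sign alignment at every shape and budget

**Theorem 4.1** (Alignment formula). *Let $m\ge r\ge1$, $S\ne0$ and $q\ge1$, and put $a=\mu_q\sigma$.*

*(a) With the second term in the minimum read as $+\infty$ when $d=0$,*

$$\left|\frac{\mathcal A_q(S)}{\|S\|_F\,J(\mu_q)}-1\right|\le C\min\Big\{\frac1{\sqrt m},\ \frac{\sqrt m}{d^{3/2}}\Big\}.\tag{7}$$

*(b) If $d\ge96$, then every mode satisfies*

$$|P_j-\Lambda_j(a)|\le\frac Cd\min\Big\{1,\frac{a_j}{\sqrt d}\Big\}\le C'\frac{\sqrt m}{d^{3/2}}\,\Lambda_j(a).\tag{8}$$

For $m\ge2r$, both relative errors are $O(1/m)$. This order is attained at $r=q=1$. Some restriction on the shape is needed in (b), because for square matrices $|P_j-\Lambda_j|$ can exceed $0.06$ in every dimension $m\geq2$. Appendix E.3 verifies both claims.

As an example, let $S$ be square with equal singular values, and suppose $\mu_q\ge m$. Then $h\le1$ everywhere and (4) evaluates to $1-m^2/(4\mu_q^2)$. About $m^2$ queries thus yield three quarters of the noiseless alignment $\|S\|_*$.

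**Corollary 4.2** (Two-sided saturation law). *For all $m,r,q\ge1$ and $S\ne0$,*

$$c\le\frac{\mathcal A_q(S)}{\|S\|_F\sum_j\sigma_j\min\{\sigma_j\sqrt{q/(m+r)},1\}}\le C.\tag{9}$$

*For $m\ge r$,*

$$\frac8{3\pi}-\frac C{\sqrt m}\le\frac{\mathcal A_q(S)}{\|S\|_F\,K(\mu_q)}\le2+\frac C{\sqrt m},\tag{10}$$

*and $8/(3\pi)\approx0.849$ cannot be increased.*

It is therefore the upper bound in (1) that is loose, and it can be loose by a power of the dimension. Take $\sigma_2=\dots=\sigma_r=r^{-2/3}$ and $q=\lceil(m+r)r^{2/3}\rceil$. That bound is of order $r^{1/3}\|S\|_F$, while (9) shows that the alignment is of order $\|S\|_F$.

### 4.2 An exact comparison for shifted Gaussian matrices

For $a\in[0,\infty)^r$, let $p_j(a):=\mathbb E\,\operatorname{msign}(\operatorname{diag}(a)+Z)_{jj}$.

**Theorem 4.3** (Comparison by a shift in dimension). *For all $m\ge r$, $a$ and $j$,*

$$p_j(a)\ge\Lambda_j^{d+48}(a),\qquad\text{and, if }d\ge48,\qquad p_j(a)\le\Lambda_j^{d-48}(a).$$

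The mean polar factor solves the heat equation on matrix space, with the noise variance as time. The profile (4) solves this equation up to a defect. Changing $\delta$ by a constant creates a term of known sign that dominates the defect, and a maximum principle gives the result (Appendix D).

The noise in (2) is missing in the direction $\bar S$, so Theorem 4.3 does not apply directly to $\widehat S$. Appendix E shows that replacing $\chi$ by an $N(\mu_q,1)$ variable costs no more than the errors in Theorem 4.1.

### 4.3 One-step descent and comparison with the raw update

Suppose the loss is $L_*$-smooth in operator norm. With the best deterministic step size, the polar and raw updates certify the expected decreases (Anonymous, 2026, Section 4.3)

$$\mathcal D_{\rm polar}=\frac{\mathcal A_q(S)^2}{2L_*},\qquad\mathcal D_{\rm raw}=\frac{\|S\|_F^4}{2L_*\,\mathbb E\|\widehat S\|_{\rm op}^2}.$$

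By (9), $\mathcal D_{\rm polar}\asymp q\|S\|_F^2/(L_*(m+r))$ for every shape when $q\le m+r$. This proves the full-space ZO-Muon rate that the AGOZO paper extrapolates to nearly square layers. The ratio of the certificates can also be computed.

**Corollary 4.4** (Certificate ratio). *Let $m\to\infty$ with $r/m\to\beta\in[0,1]$, and let $S$ and $q$ vary so that $q\sigma_1^2/m\to0$. Then $\mathcal A_q(S)=(1+o(1))\,\nu_\beta\,\mu_q\|S\|_F/\sqrt m$ and*

$$\frac{\mathcal D_{\rm polar}}{\mathcal D_{\rm raw}}=(1+o(1))\,\frac{\mu_q^2}q\,\nu_\beta^2\,(1+\sqrt\beta)^2,\qquad\nu_\beta:=\frac2\pi\int_1^\infty\frac{\sqrt{(\omega-\beta)(\omega-1)}}{\omega^{5/2}}\,d\omega .$$

The case of fixed $q$ and $0<\beta<1$ is in Theorem 4.4 of Anonymous (2026). At the endpoints, $\nu_0=1$ and $\nu_1=8/(3\pi)$. For square matrices the ratio is thus asymptotically at least $512/(9\pi^3)>1.8$, even with one query.

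## 5 Conclusion

The expected polar alignment of a Gaussian ZO estimate is determined by one integral of the gradient spectrum, with a relative error that vanishes uniformly as the larger dimension grows. The formula covers square matrices and partially saturated spectra, and it resolves individual modes for rectangular matrices. Theorem 4.3 also applies directly to first-order polar updates under isotropic Gaussian gradient noise.

## References

Anonymous. AGOZO: Activation-guided orthogonalized zeroth-order optimization for LLM fine-tuning. Submission to ICLR 2027, 2026.

J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930, 2020.

F. Benaych-Georges. Rectangular random matrices, related convolution. *Probability Theory and Related Fields*, 144, 2009.

X. Chen, B. Li, L. Wang, and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

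R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *Journal of Multivariate Analysis*, 98, 2007.

B. K. Driver, B. C. Hall, and T. Kemp. The Brown measure of the free multiplicative Brownian motion. *Probability Theory and Related Fields*, 184, 2022.

W. Hachem, P. Loubaton, and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Annals of Applied Probability*, 17, 2007.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks, 2024.

Y. Lang, C. Wang, Y. Zhang, M. Hong, Z. Zhang, W. Yin, and S. Liu. Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155, 2026.

S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

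E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

P. Śniady. Random regularization of Brown spectral measure. *Journal of Functional Analysis*, 193, 2002.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

## A Limitations and Future Work

**Rates and constants.** We do not know whether the rate $m^{-1/2}$ for nearly square matrices can be improved to $1/m$. The constant $C$ in Theorem 4.1 is not computed, so the theorem certifies no numerical error at a given size. The shift $48$ and the upper constant $2$ in (10) are not optimized.

**Query model.** Finite differences, queries shared across layers and Newton–Schulz approximations are not treated. Section 4.3 compares one-step lower bounds on the decrease and makes no claim about training runs.

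## B Related Work

**Orthogonalized ZO methods.** The closest work is Anonymous (2026). We take from it the problem, the representation (2), the alignment curve $f$ of Appendix E with its monotonicity, and the descent certificates. Its proof of (1) needs the noisy matrix to be well conditioned, which is the reason for its shape condition.

**The mean Muon update under noise.** Xie (2026, Proposition 3.1) shows that $\mathbb E\operatorname{msign}(A+Z)$ is a multiple of $A$ up to Frobenius error $\sqrt{r/6}\,\|A\|_F^3$. Chen et al. (2026, Proposition 3.1) give the same expansion in fixed dimension. Both results concern small signals. Paquette et al. (2026) study minibatch matrix least squares, a different noise model, and derive a deterministic equivalent for the mean of a ridge-regularized polar update.

**Information-plus-noise matrices.** Equation (14) below is a form of the fixed-point equation of Dozier & Silverstein (2007), which describes a rectangular free convolution (Benaych-Georges, 2009). The associated resolvent and log-determinant approximations appear in Hachem et al. (2007). Studying a regularized free log-determinant through a differential equation in the noise variance is the method of Driver et al. (2022).

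**Comparison principles.** Śniady (2002) proved that adding complex Gaussian noise preserves the order of singular values stochastically. Banks et al. (2020, Theorem 1.15) give the real rectangular version. Lemma D.1 is a counterpart of this principle for matrix-valued fields, and we prove it directly.

**Summary of the distinction.** The fixed-point equation and the order-preserving nature of the noise are known. We add the domination of the finite-dimensional defect by a constant shift in dimension, and the transfer to the ZO estimator with a uniform relative error.

## C Proof of Propositions 3.1 and 3.2

Write $x_j=a_j^2$ and $y(w)=1-h(w)$. The function $T_\delta$ is positive exactly where $h(w)+\delta/w<1$. This set is a half-line $(w_\delta,\infty)$, on which $T_\delta$ increases strictly from $0$ to $\infty$. The endpoint is nondecreasing in $\delta$ and satisfies

$$w_\delta\ge\delta,\qquad h(w_\delta)\le1,\qquad w_\delta\,y(w_\delta)=\delta .$$

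These relations also hold if $w_\delta=0$, in which case $\delta=0$ and every $a_j$ is positive. For $B>0$ we use

$$\frac2\pi\int_0^\infty\frac{\sqrt u\,du}{(u+B)^2}=B^{-1/2},\qquad\frac2\pi\int_0^\infty\frac{du}{\sqrt u\,(u+B)^2}=B^{-3/2}.\tag{11}$$

With $a=s\sigma$, put $L=\sum_jx_j/\sqrt{x_j+m}=sK(s)$.

*Proof of Proposition 3.1.* Since $0\le h\le r/w$, we have $T_d^2\le(w-d)_+$, and for $w>m$,

$$T_d^2\ge\frac{(w-r)(w-m)}w\ge\max\Big\{w-m-r,\ \Big(1-\frac mw\Big)(w-m)\Big\}.$$

By (11), this gives the upper bound and the first lower bound in (5).

It also shows that $\Lambda_j\sqrt{x_j+m}/a_j$ is at least the mean of the increasing function $\sqrt{1-m/w}$ under the probability density proportional to $\sqrt{w-m}\,(x_j+w)^{-2}$ on $(m,\infty)$. The ratio of this density to the one with $x_j=0$ increases in $w$. So the mean is at least its value at $x_j=0$, namely $\frac2\pi\int_1^\infty(\omega-1)\omega^{-5/2}d\omega=\frac8{3\pi}$. This proves (5) and $J\ge\frac8{3\pi}K$.

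For the upper bound on $J$, let $v(w)=\sum_jx_j/(x_j+w)$. Then $wy-d=w-m+v$, so $v_0:=v(w_d)=m-w_d\in[0,m]$ and $T_d\le\sqrt{(w-m)_+}+\sqrt v\,\mathbf 1_{w>w_d}$. Hence

$$sJ(s)=\frac2\pi\int_0^\infty(-v')\,T_d\,dw\le L+\frac4{3\pi}v_0^{3/2}.$$

The function $\tilde h=h+d/w$ is a sum of $m$ terms of the form $(x+w)^{-1}$, so $(m/\tilde h)'\ge1$ by Cauchy–Schwarz. Since $\tilde h<1$ on $(w_d,\infty)$, we get $m/\tilde h(m)\ge m+v_0$. Thus $v(m)=m-m\tilde h(m)\ge v_0/2$, and

$$L\ge\sqrt m\,v(m)\ge\tfrac12\sqrt m\,(m-w_d).\tag{12}$$

It follows that $v_0^{3/2}\le2L$ and $sJ(s)\le(1+\frac8{3\pi})L\le2L$. □

*Proof of Proposition 3.2.* Since $y$ increases, $wy(w)-\delta\ge y(w)(w-w_\delta)$ for $w>w_\delta$. So $y/T_\delta\le(w-w_\delta)^{-1/2}$ there, and (11) gives

$$\frac2\pi\int_{w_\delta}^\infty\frac{a_j}{(x_j+w)^2}\,\frac y{T_\delta}\,dw\le\frac{a_j}{(x_j+w_\delta)^{3/2}}.\tag{13}$$

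We claim that $Q:=\sum_jx_j(x_j+w_d)^{-3/2}\le4L/m$. If $w_d\ge m/2$, this holds term by term. Otherwise (12) gives $L\ge m^{3/2}/4$, while $Q\le\sum_j(x_j+w_d)^{-1/2}\le\sqrt{r\,h(w_d)}\le\sqrt m$.

For fixed $w$, $T_\delta(w)$ is absolutely continuous and nonincreasing in $\delta$, with derivative $-y/(2T_\delta)$ where it is positive. Tonelli's theorem and (13) give

$$0\le\Lambda_j^\delta-\Lambda_j^{\delta+\ell}\le\tfrac\ell2\,a_j(x_j+w_\delta)^{-3/2}.$$

Both parts of (6) follow, the first from $w_\delta\ge\delta$ and the second from the bound on $Q$.

A change of variables shows that $\Lambda_j(a/\sqrt\tau)$ is given by (4) with $h$ and $d$ replaced by $\tau h$ and $\tau d$. The new integrand is absolutely continuous and nonincreasing in $\tau$. At $\tau=1$ and $w>w_d$,

$$-\partial_\tau T=\frac{h(wy-d)+y(wh+d)}{2T}\le\frac{my}T,$$

because $wh\le r$. By Tonelli's theorem and (13), $J$ is locally absolutely continuous and $0\le s^2J'(s)\le2mQ\le8sK(s)$. □

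## D Proof of Theorem 4.3

### D.1 A maximum principle

Call a map $V:\mathbb R^{m\times r}\to\mathbb R^{m\times r}$ *equivariant* if $V(O_1AO_2)=O_1V(A)O_2$ for all orthogonal $O_1,O_2$. Sign changes of rows and columns show that $V(\operatorname{diag}(a))=\operatorname{diag}(V_1(a),\dots,V_r(a))$, with $V_i(a)=0$ when $a_i=0$. We call the values $V_i(a)$, $a\in[0,\infty)^r$, the *coefficients* of $V$. The Laplacian $\Delta$ on $\mathbb R^{m\times r}$ acts entrywise and preserves equivariance. Let $E_{kl}$ denote the matrix units.

**Lemma D.1.** *Let $V(\tau,\cdot)$, $0\le\tau\le1$, be equivariant. Suppose that $V$ is bounded, continuous, and smooth for $\tau>0$. If $V(0,\cdot)$ and $(\partial_\tau-\frac12\Delta)V$ have nonnegative coefficients, then so does $V$.*

*Proof.* Let $B(\tau,A)=1+\|A\|_F^2+(mr+1)\tau$, so that $(\partial_\tau-\frac12\Delta)B=1$. If the claim fails, then $V_i(\tau,a)/B(\tau,\operatorname{diag}(a))$ attains a negative minimum $-\epsilon$ over all $(\tau,a,i)$. At the minimizer, $\tau>0$ and $a_i>0$. Put $A=\operatorname{diag}(a)$.

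Let $X=A+sE_{kl}$ with $|s|<a_i$ and any $k,l$. Column $i$ or row $i$ of $X$ equals $\alpha$ times the $i$-th coordinate vector, for some $\alpha>0$. For a thin SVD $X=\sum_nb_nu_nv_n^\top$, this gives $\alpha u_n(i)=b_nv_n(i)$ for all $n$, or $\alpha v_n(i)=b_nu_n(i)$ for all $n$. In both cases the products $u_n(i)v_n(i)$ are nonnegative. Their sum is at most one by Cauchy–Schwarz. Therefore

$$V(\tau,X)_{ii}=\sum_nV_n(\tau,b)\,u_n(i)v_n(i)\ge-\epsilon B(\tau,X),$$

with equality at $s=0$.

So $V_{ii}+\epsilon B$ has a local minimum at $A$ along every coordinate line, and its Laplacian there is nonnegative. Its $\tau$-derivative is nonpositive by minimality. This contradicts $(\partial_\tau-\frac12\Delta)(V_{ii}+\epsilon B)\ge\epsilon$. □

### D.2 The comparison field and its defect

Fix $\delta\ge0$, $z>0$ and $\tau\ge0$. Let $A$ have singular values $a_j$, so that $h(w)=\operatorname{tr}(A^\top A+wI)^{-1}$. Define $y\in(0,1]$ and $w\ge z$ by

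$$y+\tau h(w)=1,\qquad w=W(y):=\frac z{y^2}+\frac{\tau\delta}y .\tag{14}$$

The map $y\mapsto y+\tau h(W(y))$ has positive derivative, tends to $0$ as $y\to0$, and is at least $1$ at $y=1$. So the solution exists, is unique, and is smooth in $(\tau,z,A)$. Set

$$Y_z(\tau,A)=A(A^\top A+wI)^{-1}.$$

For $\tau>0$, write $x_j=a_j^2$ and

$$\rho_j=\frac1{x_j+w},\qquad h_p=\sum_j\rho_j^p,\qquad k_p=\sum_jx_j\rho_j^p,$$

$$\lambda=-\frac1{\tau W'(y)}=\frac{y^3}{\tau(2z+\tau\delta y)},\qquad\kappa=\frac1{h_2+\lambda},\qquad\theta=\kappa\lambda=1-\kappa h_2\in(0,1).$$

Let $D_i$ be the total derivative in $x_i$. Implicit differentiation of (14) gives

$$D_iw=-\kappa\rho_i^2,\qquad D_ih_1=-\theta\rho_i^2,\qquad D_iy=\tau\theta\rho_i^2,\qquad\partial_zw=\theta/y^2.\tag{15}$$

**Lemma D.2** (Defect). *The $i$-th coefficient of $(\frac12\Delta-\partial_\tau)Y_z$ equals $a_i\rho_i^2\,[(\delta-d)\theta+\varepsilon_i]$, where $\varepsilon_i\le12$. If $\delta\ge2$, then also $\varepsilon_i\ge-12$.*

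*Proof.* Consider

$$\mathcal L=\frac12\log\det\big(A^\top A+W(y)I\big)-\frac z{2\tau}\Big(\frac1y-1\Big)^2-\frac\delta2\Big(\frac1y+\log y\Big).$$

Its partial derivative in $y$ is $\frac12W'(y)\,(h_1-(1-y)/\tau)$, which vanishes at the solution of (14). Evaluating $\mathcal L$ at that solution therefore gives

$$\nabla_A\mathcal L=Y_z,\qquad2\partial_\tau\mathcal L=\frac{\delta h_1}y+\frac{zh_1^2}{y^2}=wh_1^2+\delta h_1 .$$

With $w$ held fixed and $R=(A^\top A+wI)^{-1}$, the derivative of $AR$ in a direction $H$ is $(I-ARA^\top)HR-ARH^\top AR$. Summing over matrix units,

$$\operatorname{div}(AR)\big|_{w\text{ fixed}}=(d+wh_1)h_1-k_2.\tag{16}$$

By (15), the dependence of $w$ on $A$ adds $2\kappa k_4$ to the divergence. Hence

$$\Delta\mathcal L-2\partial_\tau\mathcal L=(d-\delta)h_1-k_2+2\kappa k_4 .$$

The field $(\frac12\Delta-\partial_\tau)Y_z$ is half the gradient of this function, so its $i$-th coefficient is $a_iD_i$ applied to the right-hand side. From (15),

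$$D_ik_2=\rho_i^2(1-2x_i\rho_i+2\kappa k_3),\qquad D_ik_4=\rho_i^2\big(\rho_i^2(1-4x_i\rho_i)+4\kappa k_5\big),$$

$$D_i\kappa=2\kappa^2\rho_i^2(\rho_i-\kappa h_3)-\kappa^2D_i\lambda .$$

This gives the stated form, with

$$\varepsilon_i=\big[-1+2x_i\rho_i+2\kappa\rho_i^2(1-4x_i\rho_i)\big]+\big[8\kappa^2k_5-2\kappa k_3\big]+\big[4\kappa^2k_4(\rho_i-\kappa h_3)\big]-\frac{2\kappa^2k_4D_i\lambda}{\rho_i^2}.$$

We bound the four terms using $\kappa\rho_j^2\le\kappa h_2\le1$ and $k_{p+1}\le h_p\le h_2^{p/2}$ for $p\ge2$.

- The first bracket is bilinear in $(x_i\rho_i,\kappa\rho_i^2)\in[0,1]^2$. Its corner values show that it lies in $[-5,1]$.
- The second lies in $[-2,6]$, since $0\le\kappa^2k_5\le\kappa k_3\le1$.
- The third lies in $[-4,4]$, since $k_4\rho_i\le h_2^2$ and $k_4h_3\le h_2^3$.
- For the last term, $w/y\le-W'(y)\le2w/y$ and $y\ge\tau\delta/w$ give $\delta/(2w^2)\le\lambda\le y/(\tau w)$. Since $0\le d\lambda/dy\le3\lambda/y$, (15) yields $0\le D_i\lambda\le3\theta\rho_i^2/w$. The term is therefore nonpositive. If $\delta\ge2$, then $1/w\le\sqrt\lambda$, and its absolute value is at most $6\kappa^2h_2^{3/2}\lambda^{1/2}\theta=6(\theta(1-\theta))^{3/2}<1$.

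Adding these bounds proves the lemma. □

### D.3 Completion of the proof

For $\eta>0$, define the smoothed polar map

$$\phi_\eta(X)=X(X^\top X+\eta I)^{-1/2}=\frac2\pi\int_0^\infty X\big(X^\top X+(\eta+t^2)I\big)^{-1}dt\tag{17}$$

and the equivariant fields

$$M(\tau,A)=\mathbb E\,\phi_\eta(A+\sqrt\tau Z),\qquad\Pi(\tau,A)=\frac2\pi\int_0^\infty Y_{\eta+t^2}(\tau,A)\,dt .$$

Both have operator norm at most one and equal $\phi_\eta$ at $\tau=0$. The field $M$ satisfies $\partial_\tau M=\frac12\Delta M$. By the implicit function theorem, $zY_z$ is smooth in $(\tau,A,1/z)$ up to $1/z=0$. Its derivatives in $(\tau,A)$ are thus locally bounded, and we may differentiate $\Pi$ under the integral.

Along $z=\eta+t^2$, (15) gives $dw/dt=2t\theta/y^2$. Also $t^2/y^2\le w\le1/\rho_i$. Integration by parts yields

$$\int_0^\infty\rho_i^2\,dt=\int_0^\infty2t\rho_i^3\,\frac{dw}{dt}\,dt=4\int_0^\infty\frac{t^2}{y^2}\,\rho_i^3\theta\,dt\le4\int_0^\infty\rho_i^2\theta\,dt .$$

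Together with Lemma D.2, this shows that the coefficients of $(\frac12\Delta-\partial_\tau)\Pi$ are nonnegative for $\delta=d+48$ and nonpositive for $\delta=d-48\ge0$. Lemma D.1 applies to $M-\Pi$ in the first case and to $\Pi-M$ in the second.

At $\tau=1$, equation (14) says $T_\delta(w)^2=z$. Writing $\rho_j=\int_w^\infty(x_j+u)^{-2}du$ and exchanging the integrals,

$$\Pi_j(1,a)=\frac2\pi\int_0^\infty\frac{a_j\sqrt{(T_\delta(u)^2-\eta)_+}}{(a_j^2+u)^2}\,du .$$

As $\eta\downarrow0$, this tends to $\Lambda_j^\delta(a)$ by monotone convergence, while $M_j(1,a)\to p_j(a)$ by bounded convergence. □

## E Proof of Main Theoretical Results

By scaling and rotation, assume $S=\operatorname{diag}(\sigma)$ with $\|\sigma\|_2=1$. Write $\mu=\mu_q$, and let $g\sim N(0,1)$ be independent of $Z$. Set

$$X_s=sS+\Xi,\qquad f(s)=\mathbb E\langle S,\operatorname{msign}(X_s)\rangle,\qquad F(s)=\mathbb Ef(s+g).$$

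The function $f$ is odd. It is nondecreasing because $\langle S,\operatorname{msign}(X_s)\rangle$ is a subgradient of the convex function $s\mapsto\|X_s\|_*$. By (2), $\mathcal A_q(S)=\mathbb Ef(\chi)$. Since $X_{s+g}$ has the law of $sS+Z$, we have $F(s)=\sum_j\sigma_jp_j(s\sigma)$ for $s\ge0$.

Both $\gamma=\chi$ and $\gamma=\mu+g$ have mean $\mu\ge\sqrt{2/\pi}$ and satisfy the tail bound in (3). For either choice and a bounded smooth function $\varphi$, Taylor's theorem gives

$$|\mathbb E\varphi(\gamma)-\varphi(\mu)|\le\frac12\,\mathbb E\Big[(\gamma-\mu)^2\sup_{|s|\le\mu+|\gamma-\mu|}|\varphi''(s)|\Big].\tag{18}$$

We use the lemmas of Appendix F and the notation

$$R_z=(X^\top X+zI)^{-1},\qquad n_z=z\operatorname{tr}R_z,\qquad\mathcal N_\eta(X)=\operatorname{tr}(X^\top X+\eta I)^{1/2}.$$

Here $n_z$ is a soft count of the singular values below $\sqrt z$, and $\nabla\mathcal N_\eta=\phi_\eta$.

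### E.1 Individual modes: proof of Theorem 4.1(b)

Temporarily let $\sigma$ range over the unit ball of $\mathbb R^r$. Put

$$\Sigma=\operatorname{diag}(\sigma),\qquad X=Z+(s-\langle Z,\Sigma\rangle)\Sigma,\qquad\varphi(s,\sigma)=\mathbb E\,\phi_\eta(X)_{jj}.$$

Replacing $Z$ by $-Z$ shows that $\varphi$ is odd in $s$. Changing the sign of row $j$ shows that it is odd in $\sigma_j$.

Since $d\ge96$, Lemma F.3 gives $\|(R_z)_{ii}\|_{L^5}\le C/(z+d)$ for all $i$ and $z>0$. By Lemma F.2, for $3\le k\le5$ and deterministic diagonal matrices with $\|H_l\|_F\le1$,

$$\big\|D^k\mathcal N_\eta(X)[H_1,\dots,H_k]\big\|_{L^2}\le C\int_0^\infty(t^2+d)^{-k/2}dt\le Cd^{-(k-1)/2},$$

uniformly in $\eta$, $s$ and $\sigma$. Now

$$\partial_s^l\varphi=\mathbb E\,D^{l+1}\mathcal N_\eta(X)[E_{jj},\Sigma,\dots,\Sigma],\qquad\partial_{\sigma_j}X=(s-\langle Z,\Sigma\rangle)E_{jj}-Z_{jj}\Sigma .$$

The chain rule and Cauchy–Schwarz give

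$$|\partial_s^2\varphi|\le\frac Cd,\qquad|\partial_{\sigma_j}\partial_s^l\varphi|\le Cd^{-l/2}\Big(1+\frac{|s|}{\sqrt d}\Big)\quad(l=2,3).$$

The function $\partial_s^2\varphi$ vanishes when $s=0$ and when $\sigma_j=0$. For $|s|\le\sqrt d$, integrate the bound with $l=3$ in both $s$ and $\sigma_j$. For $|s|>\sqrt d$, integrate the bound with $l=2$ in $\sigma_j$. In both cases,

$$|\partial_s^2\varphi|\le\frac Cd\min\Big\{1,\frac{|s\sigma_j|}{\sqrt d}\Big\}.$$

Return to the given unit vector $\sigma$. Apply (18) to $\chi$ and to $\mu+g$, and let $\eta\downarrow0$. This yields

$$|P_j-p_j(a)|\le\frac Cd\min\Big\{1,\frac{a_j}{\sqrt d}\Big\}.$$

By Theorem 4.3, both $p_j(a)$ and $\Lambda_j(a)$ lie in $[\Lambda_j^{d+48}(a),\Lambda_j^{d-48}(a)]$. By (6), this interval has length at most $48a_j(a_j^2+d/2)^{-3/2}$, which obeys the same bound. This proves the first inequality in (8). The second follows from (5) and $\min\{1,a_j/\sqrt d\}\le\sqrt{m/d}\,\min\{1,a_j/\sqrt m\}$. □

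### E.2 All shapes: proof of Theorem 4.1(a)

For $d\ge96$, summing (8) with weights $\sigma_j$ gives the error bound $C\sqrt m\,d^{-3/2}$. For $d<96$, that bound follows from the bound $C/\sqrt m$. It remains to prove the latter.

Let $m_0\ge192$ be a large universal constant. If $m\le m_0$, the claim follows from $0\le\mathcal A_q(S)\le\sqrt m$ and $J(\mu)\ge c/\sqrt m$. If $m>m_0$ and $r\le m/2$, it follows from (8). So assume $m>m_0$ and $r>m/2$. Since $J\asymp K$, it suffices to show

$$|\mathbb Ef(\chi)-J(\mu)|\le CK(\mu)/\sqrt m .\tag{19}$$

Define $\tilde f$ and $\tilde F$ like $f$ and $F$, with $\phi_{48}$ in place of $\operatorname{msign}$.

**Step 1: smoothing has a small relative cost.** Let $\gamma=\chi$, or let $\gamma=s+g$ with $s\ge0$. The matrix $X_\gamma$ has density $\psi(\langle S,\cdot\rangle)$ with respect to the law of $Z$, where $\psi(u)\propto u^{q-1}\mathbf 1_{u>0}$ or $\psi(u)\propto e^{su}$, respectively. Both functions are nondecreasing.

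Let $b_1>\dots>b_r$ be the singular values of $X_\gamma$, and let $\xi_1\ge\dots\ge\xi_r\ge0$ be the weights of Lemma F.1. Chebyshev's sum inequality gives

$$0\le\mathbb Ef(\gamma)-\mathbb E\tilde f(\gamma)=\mathbb E\sum_i\xi_i\Big(1-\frac{b_i}{\sqrt{b_i^2+48}}\Big)\le\mathbb E\sum_i\frac{48\,\xi_i}{b_i^2+48}\le\mathbb E\Big[\frac{n_{48}}r\sum_i\xi_i\Big].$$

The sum $\sum_i\xi_i$ lies in $[0,\sqrt r]$ and has mean $\mathbb Ef(\gamma)$. Always $n_{48}\le r$, and by Lemma F.4(i), $n_{48}\le C\sqrt m$ outside an event of probability $Ce^{-c\sqrt m}$. The right-hand side is thus at most $C\,\mathbb Ef(\gamma)/\sqrt m+C/m$. Since $m>m_0$,

$$\mathbb E\tilde f(\gamma)\le\mathbb Ef(\gamma)\le\Big(1+\frac C{\sqrt m}\Big)\mathbb E\tilde f(\gamma)+\frac Cm .\tag{20}$$

**Step 2: the Gaussian shift.** Append to $X=sS+Z$ an independent standard Gaussian block $\Gamma\in\mathbb R^{48\times r}$. The first $m$ rows of the polar factor of the enlarged matrix are $X(X^\top X+\Gamma^\top\Gamma)^{-1/2}$.

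In the right singular basis of $X$, the matrix $\mathbb E_\Gamma(X^\top X+\Gamma^\top\Gamma)^{-1/2}$ is diagonal by sign symmetry. Its entries are at least $(b_i^2+48)^{-1/2}$, by Jensen's inequality and the bound $(B^{-1/2})_{ii}\ge(B_{ii})^{-1/2}$ for positive definite $B$. Since $\xi_i\ge0$, the alignment in the enlarged model is at least $\tilde F(s)$. By Theorem 4.3 for the shape $(m+48)\times r$, it is at most $J(s)$. Hence $\tilde F(s)\le J(s)$.

In the other direction, Theorem 4.3 and (6) give $F(s)\ge J(s)-96K(s)/m$. For $s\ge1/4$ we have $K(s)\ge c/\sqrt m$, so (20) yields

$$|F(s)-J(s)|+|\tilde F(s)-J(s)|\le CK(s)/\sqrt m\qquad(s\ge1/4).\tag{21}$$

**Step 3: budgets $q\le m$.** For $z\ge48$ and $s^2\le2m$, Lemmas F.3 and F.4(ii), applied to $X_s$, give

$$\mathbb E(R_z)_{jj}^2\le\frac C{mz}+\frac{Ce^{-c\sqrt m}}{z^2}\le\frac C{mz}.$$

Since $\tilde f'''(s)=\mathbb E\,D^4\mathcal N_{48}(X_s)[S,S,S,S]$, Lemma F.2 gives $|\tilde f'''(s)|\le C/m$ in this range. For all $s$, the bound $(R_z)_{jj}\le1/z$ gives $|\tilde f'''(s)|\le C$. Because $\tilde f''(0)=0$, we obtain $|\tilde f''(s)|\le C|s|/m$ for $s^2\le2m$, and $|\tilde f''(s)|\le C|s|$ always.

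Here $\mu\le\sqrt m$, so (3) and (18) imply

$$|\mathbb E\tilde f(\chi)-\tilde F(\mu)|\le\frac{C\mu}m+Ce^{-cm}\le\frac{CK(\mu)}{\sqrt m},$$

where we used $K(\mu)\ge\mu/\sqrt{2m}$. Together with (20) and (21), this proves (19).

**Step 4: budgets $q>m$.** Now $\mu\ge\sqrt{2m/\pi}$, and monotonicity suffices. Let $u\ge1$. The nonnegative variable $f(\mu+u+g)-f(\mu-u+g)$ is at least $f(\mu+u)-f(\mu)$ when $0\le g\le1$. It is at least $f(\mu)-f(\mu-u)$ when $-1\le g\le0$. Each event has probability above $1/3$, so

$$\omega(u):=f(\mu+u)-f(\mu-u)\le3\big(F(\mu+u)-F(\mu-u)\big).$$

If $u\le\mu/2$, then (21) and the bound on $J'$ give $\omega(u)\le CK(\mu)(m^{-1/2}+u/\mu)$. If $u>\mu/2$, then $\omega(u)\le6F(3u)\le CK(3u)\le CK(\mu)u/\mu$, because $F$ is odd and nondecreasing. In both cases $\omega(u)\le CuK(\mu)/\sqrt m$.

For $\gamma=\chi$ and for $\gamma=\mu+g$, it follows that

$$|\mathbb Ef(\gamma)-f(\mu)|\le\mathbb E\,\omega(1+|\gamma-\mu|)\le CK(\mu)/\sqrt m .$$

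So $|\mathbb Ef(\chi)-F(\mu)|\le CK(\mu)/\sqrt m$, and (21) proves (19). □

### E.3 Sharpness

**The rate $1/m$.** For $r=q=1$, the alignment is the mean absolute value of one coordinate of a uniform unit vector in $\mathbb R^m$, which is $\mu_1/\mu_m$. Here $\mu_1^2=2/\pi$ and $\mu_m^2=m-\frac12+O(1/m)$. The upper bound in (5) gives

$$\frac{\mathcal A_1(S)}{J(\mu_1)}\ge\frac{\sqrt{m-1+2/\pi}}{\mu_m}=1+\Big(\frac1\pi-\frac14\Big)\frac1m+O(m^{-2}).$$

**Modes of square matrices.** Fix $m=r\ge2$. Take $\sigma_r=1/\mu_q$ with all other $\sigma_j$ equal, and let $q\to\infty$. The first $r-1$ diagonal entries of $X_\chi$ tend to $+\infty$ in probability, and the last tends in law to $N(1,1)$. The polar factor maximizes $\langle X_\chi,O\rangle$ over orthogonal $O$, so it approaches $\operatorname{diag}(1,\dots,1,\pm1)$, with the sign of $\det X_\chi$. Hence $P_r\to\mathbb E\operatorname{sign}(1+g)=0.682\ldots$, while dominated convergence gives

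$$\Lambda_r\to\frac2\pi\int_0^\infty\frac{w^{3/2}}{(1+w)^3}\,dw=\frac34 .$$

### E.4 Proof of the corollaries

*Proof of Corollary 4.4.* Put $\epsilon=a_1^2/m$, which tends to zero. Substituting $w=m\omega$ in (4),

$$J(\mu)=\frac\mu{\sqrt m}\cdot\frac2\pi\int_0^\infty\frac{T_d(m\omega)}{\sqrt m}\sum_j\frac{\sigma_j^2}{(a_j^2/m+\omega)^2}\,d\omega .$$

The factor $T_d(m\omega)/\sqrt m$ vanishes for $\omega<1-\epsilon$, is at most $\sqrt\omega$, and tends to $\sqrt{(1-\beta/\omega)_+(\omega-1)_+}$. Dominated convergence and (7) give the formula for $\mathcal A_q(S)$.

By (2), $\|\widehat S\|_{\rm op}$ has the law of $\frac\chi q\|Z+(\chi-\langle Z,S\rangle)S\|_{\rm op}$. In $L^2$, this differs from $\frac\chi q\|Z\|_{\rm op}$ by at most $C\sigma_1=o(\sqrt{m/q})$. The standard limit $\mathbb E\|Z\|_{\rm op}^2/m\to(1+\sqrt\beta)^2$ (Vershynin, 2012, Theorem 5.31 and Corollary 5.35) then gives $\mathbb E\|\widehat S\|_{\rm op}^2=(1+o(1))(1+\sqrt\beta)^2m/q$. The ratio follows. □

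*Proof of Corollary 4.2.* The bounds (10) follow from (7) and Proposition 3.1. Corollary 4.4 with $\beta=1$ and $q=1$ shows that $8/(3\pi)$ is attained in the limit.

By (3), $K(\mu)$ is within constant factors of the sum in (9). So (10) gives the upper bound in (9) for all $m$, and the lower bound once $m$ exceeds a universal constant. For bounded $m$, the sum in (9) is bounded, and it suffices to bound $\mathcal A_q(S)$ below. Duality of the operator and nuclear norms gives, for $s>0$,

$$f(s)\ge\|S\|_*-\frac{2\,\mathbb E\|\Xi\|_*}s\ge1-\frac{2m^{3/2}}s .$$

Since $f\ge0$ on $[0,\infty)$ and $\chi$ stochastically dominates $|g|$, we get $\mathcal A_q(S)\ge\frac12\mathbb P(|g|\ge4m^{3/2})$. □

## F Auxiliary Lemmas

**Lemma F.1** (Ordered weights). *Let $X$ have density $\psi(\langle S,\cdot\rangle)$ with respect to the law of $Z$, where $\psi$ is nondecreasing. Write its SVD as $X=\sum_ib_i\tilde u_i\tilde v_i^\top$, with $b_1>\dots>b_r>0$. Then $\xi_i:=\mathbb E[\tilde u_i^\top S\tilde v_i\mid b]$ satisfies $\xi_1\ge\dots\ge\xi_r\ge0$ almost surely.*

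*Proof.* Under the law of $Z$, the two singular frames may be taken Haar distributed and independent of each other and of $b$. Let $\Psi$ be a primitive of $\psi$. The function

$$I(b)=\mathbb E_{\rm Haar}\,\Psi\Big(\sum_ib_i\,\tilde u_i^\top S\tilde v_i\Big)$$

is convex on $\mathbb R^r$ and invariant under signed permutations. The vector with entries $\mathbb E_{\rm Haar}[\psi(\sum_kb_k\tilde u_k^\top S\tilde v_k)\,\tilde u_i^\top S\tilde v_i]$ is a subgradient of $I$ at $b$. By Bayes' formula it is a positive multiple of $\xi$. Hence $\langle\xi,b'-b\rangle\le0$ for every signed permutation $b'$ of $b$. A sign change gives $\xi_i\ge0$, and a transposition gives the ordering. □

**Lemma F.2** (Derivatives of the smoothed nuclear norm). *Let $X$ be random, $\eta>0$, $2\le k\le5$ and $p\in\{1,2\}$. For deterministic diagonal matrices with $\|H_l\|_F\le1$,*

$$\big\|D^k\mathcal N_\eta(X)[H_1,\dots,H_k]\big\|_{L^p}\le C\int_0^\infty\max_j\big\|(R_{\eta+t^2})_{jj}\big\|_{L^{pk/2}}^{k/2}\,dt .$$

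*Proof.* Let $\ell_z(X)=\frac12\log\det(X^\top X+zI)$ and $R=R_z$. For a direction $H$, put $\nu=\|HR^{1/2}\|_F$. Then

$$\ell_z(X+\epsilon H)-\ell_z(X)=\tfrac12\operatorname{tr}\log(I+\epsilon M_1+\epsilon^2M_2),$$

where $M_1=R^{1/2}(X^\top H+H^\top X)R^{1/2}$ and $M_2=R^{1/2}H^\top HR^{1/2}$. We have $\|M_2\|_*=\nu^2$, and $\|M_1\|_F\le2\nu$ because $\|XR^{1/2}\|_{\rm op}\le1$.

For $k\ge2$, the coefficient of $\epsilon^k$ is a fixed linear combination of traces of products of $M_1$ and $M_2$. Each product is $M_2$ alone or has at least two factors, so the coefficient is at most $C\nu^k$ in absolute value. By polarization,

$$|D^k\ell_z(X)[H_1,\dots,H_k]|\le C\prod_l\|H_lR^{1/2}\|_F .$$

By (17), $D^k\mathcal N_\eta=\frac2\pi\int_0^\infty D^k\ell_{\eta+t^2}\,dt$. For diagonal $H$, $\|HR^{1/2}\|_F^2=\sum_jH_{jj}^2R_{jj}$. The inequalities of Hölder and Minkowski finish the proof. □

**Lemma F.3** (Diagonal resolvent moments). *Suppose the off-diagonal entries of $X\in\mathbb R^{m\times r}$ are independent $N(0,1)$ variables, independent of the diagonal. If $z>0$, $z+d\ge48$ and $1\le p\le5$, then*

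$$\mathbb E(R_z)_{jj}^p\le C\,\mathbb E(z+d+n_z)^{-p}.$$

*Proof.* Let $x$ be column $j$, let $X'$ consist of the other columns, and put $M=z(X'X'^\top+zI)^{-1}$. The Schur complement formula gives $(R_z)_{jj}=(z+x^\top Mx)^{-1}$. We have $0\preceq M\preceq I$, and $\nu:=\operatorname{tr}M-1\ge d$ because $X'$ has rank at most $r-1$. Also $\operatorname{tr}M\ge z\operatorname{tr}(XX^\top+zI)^{-1}=d+n_z$.

Condition on $X'$ and $X_{jj}$. Then $x=X_{jj}e_j+\zeta$, where $\zeta$ is standard Gaussian on $e_j^\perp$. For $u>0$, write $e^{-ux^\top Mx}=\mathbb E_\omega e^{\mathrm i\langle\omega,x\rangle}$ with $\omega\sim N(0,2uM)$, and average over $\zeta$ first. This shows that the conditional mean is largest when $X_{jj}=0$.

The compression of $M$ to $e_j^\perp$ has eigenvalues $\lambda_i\in[0,1]$ with $\sum_i\lambda_i\ge\nu$. By concavity of the logarithm,

$$\mathbb E_\zeta\,e^{-ux^\top Mx}\le\prod_i(1+2u\lambda_i)^{-1/2}\le(1+2u)^{-\nu/2}.$$

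Integrating against $u^{p-1}e^{-uz}\,du$ gives $\mathbb E_\zeta(R_z)_{jj}^p\le\mathbb E(z+\chi_\nu^2)^{-p}$, with $\nu$ held fixed. If $z\ge\nu$, then $z\ge24$ and this is at most $z^{-p}$. If $\nu>z$, then $\nu\ge24$ and it is at most $(\nu-10)^{-p}$. In both cases it is at most $C(z+\operatorname{tr}M)^{-p}\le C(z+d+n_z)^{-p}$. □

**Lemma F.4** (Number of small singular values). *Let $z\ge1$, $\|S\|_F=1$ and $X=X_s$, and let $m$ exceed a universal constant.*

*(i) For every real $s$, $\mathbb P(n_z>C\sqrt{mz})\le Ce^{-c\sqrt m}$.*

*(ii) If $s^2\le2m$, then $\mathbb P(z+d+n_z<c\sqrt{mz})\le Ce^{-c\sqrt m}$.*

*Proof.* By symmetry, assume $s\ge0$. Write $n=n_z$. Since $\nabla n=-2zXR_z^2$, we have $\|\nabla n\|_F^2\le4n/z$. So $\sqrt n$ and $\sqrt{z+d+n}$ are $1$-Lipschitz functions of $X$. The matrices $X_s$ and $sS+Z$ are at Frobenius distance $|\langle Z,S\rangle|$, which exceeds $cm^{1/4}$ with probability at most $2e^{-c^2\sqrt m/2}$. It therefore suffices to treat $X=sS+Z$.

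Let $Y=XR_z$, so that $\langle X,Y\rangle=r-n$. Gaussian integration by parts and (16) give $\mathbb E\langle Z,Y\rangle=\mathbb E[(d+n)n/z-\|Y\|_F^2]$. Hence

$$\mathbb E\Big[n+\frac{n(d+n)}z\Big]=r+\mathbb E\big[\|Y\|_F^2-s\langle S,Y\rangle\big].\tag{22}$$

For (i), note that $\|Y\|_F^2\le n/z\le n$, and that $\mathbb E\langle S,Y\rangle\ge0$ by Lemma F.1. Thus (22) gives $\mathbb En^2\le rz$, and so $\mathbb E\sqrt n\le(mz)^{1/4}$. Gaussian concentration for Lipschitz functions proves (i).

For (ii), we have $\|Y\|_F^2-s\langle S,Y\rangle\ge-s^2/4\ge-m/2$. Adding $d$ to both sides of (22) and multiplying by $z$ gives $\mathbb E(z+d+n)^2\ge mz/2$. The $L^4$ norm of a nonnegative $1$-Lipschitz function of $Z$ exceeds its mean by at most a universal constant. Therefore $\mathbb E\sqrt{z+d+n}\ge(mz/2)^{1/4}-C$, and Gaussian concentration proves (ii). □
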